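# Robust Coresets with Sharp Guarantees and Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust coreset is one small weighted dataset on which many machine learning models can be trained. Lu et al. proved that the optimal $k$-clustering centers form an $\epsilon$-coreset for every $\rho$-Lipschitz cost bounded below by one, provided that doubling $k$ lowers the clustering cost by at most $w_{\min}(\epsilon/\rho)^z$. Here $w_{\min}$ is the smallest weight of a data point. For sum costs and $k$-means, we replace $w_{\min}$ by $\kappa_r^2W$, where $W$ is the total weight, $r\le d$ is the number of linear features that a model reads, and $\kappa_r^2\ge 2/(\pi r)$ is the best possible constant. For $k$-median we find the best possible order. We then determine how small a robust coreset can be. For bounded variance and $\rho=1$, cluster means need $\exp(\Theta(r/\epsilon^2))$ points, whereas the optimal size is $\Theta(\epsilon^{-2})$ for $r=1$, $\Theta(\epsilon^{-2}\log(1/\epsilon))$ for $r=2$, and $(\Theta(1)/\epsilon)^r$ for $r\ge3$. One efficient algorithm attains the corresponding error rates for all $r$ at once, in any dimension and on distributed data. The case $r=2$ rests on a dimension-free form of the Ajtai–Komlós–Tusnády matching theorem, and on a proof that no choice of points and nonnegative weights avoids its logarithm.

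## I. Introduction

When data are produced at the edge of a network and models are trained at a server, communication is often the scarce resource. A data source can save most of it by sending a coreset in place of its data. The saving is greatest if the same coreset serves every model that the server may later want to train.

Lu, Li, He, Wang, Narayanan and Chan [1] showed that cluster centers have this property. Let $\mathrm{opt}(P,k)$ be the optimal cost of clustering a weighted set $P\subset\mathbb R^d$ with $k$ centers, with distances raised to the power $z$. Their main theorem says that if
$$\mathrm{opt}(P,k)-\mathrm{opt}(P,2k)\le w_{\min}(\epsilon/\rho)^z,\tag{1}$$
then the optimal centers are an $\epsilon$-coreset for the sum and for the maximum of any $\rho$-Lipschitz per-point cost that is at least one.

The left side of (1) grows with the amount of data and the right side does not. The guarantee therefore weakens on the large datasets that most need compression. In this work we find the correct form of (1). We then ask how much is gained by allowing points other than cluster centers, and answer with matching upper and lower bounds.

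### A. Related Work

A first line of work treats all Lipschitz costs together. By Kantorovich duality, the worst additive error over this class is the 1-Wasserstein distance between the data and the coreset. Claici, Genevay and Solomon [2] build coresets on this principle. The resulting sizes are those of vector quantization [3], which are exponential in $d$.

A second line obtains small coresets for specified losses, mostly by sensitivity sampling [4]. It includes coresets shared by several clustering objectives [5] and dimension-free coresets for regularized classification [6]. We borrow from it Chen's idea of sampling within rings around cluster centers [7], and the allocation of samples among nodes due to Balcan et al. [8].

A third line studies Wasserstein distances between $r$-dimensional projections [9], [10]. The closest result is by Boedihardjo [11, Lemma 2.5 and Theorem 2.7]. For $m$ independent samples, it gives the dimension-free rates $m^{-1/2}$, $m^{-1/2}\log m$ and $m^{-1/r}$ for $r=1$, $r=2$ and $r\ge3$. It assumes more than two moments, and its constants grow with $r$. For one fixed plane, the worst-case sampling rate is $\sqrt{\log m/m}$ [12], [13], while a weighted grid achieves $m^{-1/2}$. These results leave undecided the sampling rate over all planes simultaneously, and whether a designed coreset can beat it. Recent comparisons between projected and full Wasserstein distances appear in [14].

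Finally, [15], [16] show that replacing data by the means of a suitable $k$-part partition changes the covariance by $O(1/\sqrt{\log k})$, and that this is optimal. Our size bounds for cluster means show the same logarithmic behavior for Lipschitz costs.

### B. Summary of Contributions

1. We weaken hypothesis (1) for every $z>0$ (Theorem III.1). For sum costs on $|P|$ unit-weight points, the allowed gap is multiplied by at least $2|P|/(\pi r)$ for $k$-means, and by order $|P|/(d\log|P|)$ for $k$-median. The $k$-means constant and the $k$-median order are optimal (Theorem V.1). An efficient clustering algorithm loses only a constant factor for $k$-means (Theorem III.2).
2. We give a coreset that keeps the guarantees of [1] up to a factor of two and also has a dimension-free error bound for every $r$ (Theorem III.3). Its analysis improves the rate in [11] for $r=2$ to $\sqrt{\log m/m}$. The bound involves only the within-cluster variance and an absolute constant.
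3. We construct the same coreset over distributed data (Theorem IV.1).
4. We prove that cluster means need exponentially many points (Theorem V.2), and that our rates are optimal among all nonnegatively weighted point sets (Theorem V.3). To our knowledge, both the upper and the lower bound for $r=2$ are new.

**Roadmap.** Section II sets up the problem. Sections III and IV give the centralized and distributed guarantees. Section V proves their optimality, and Section VI concludes. Supporting proofs are in Appendix A, and examples of costs are in Appendix B.

## II. Background

### A. Coreset and Machine Learning

The dataset $P\subset\mathbb R^d$ is finite. It has weights $w_p>0$, total weight $W$ and minimum weight $w_{\min}$. A learning problem assigns a per-point cost $\mathrm{cost}(p,x)$ to each model $x\in\mathcal X$. Its overall cost $\mathrm{cost}(P,x)$ is either the *sum cost* $\sum_p w_p\mathrm{cost}(p,x)$ or the *maximum cost* $\max_p\mathrm{cost}(p,x)$.

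**Definition II.1** ([4]). A finite set $S\subset\mathbb R^d$ with weights $u_q\ge0$ is an *$\epsilon$-coreset* if $|\mathrm{cost}(S,x)-\mathrm{cost}(P,x)|\le\epsilon\,\mathrm{cost}(P,x)$ for all $x\in\mathcal X$.

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $C,c$ for positive absolute constants that may change between occurrences. For a function $f$, put
$$P(f)=\frac1W\sum_{p\in P}w_pf(p),\qquad S(f)=\frac1W\sum_{q\in S}u_qf(q).$$

### B. Rank of a Cost Function

For $1\le r\le d$, let $\mathcal F_r$ consist of all functions $p\mapsto g(Ap)$, where $A\in\mathbb R^{r\times d}$, $\|A\|\le1$, and $g:\mathbb R^r\to\mathbb R$ is 1-Lipschitz.

**Definition II.2.** A per-point cost is a *$(\rho,r)$-cost* if $\mathrm{cost}(\cdot,x)\ge1$ and $\mathrm{cost}(\cdot,x)/\rho\in\mathcal F_r$ for every $x$. A weighted set is *$(\epsilon,\rho,r)$-robust* if it is an $\epsilon$-coreset for the sum of every $(\rho,r)$-cost.

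Both $g$ and $A$ may depend on the model, and the data source knows neither. The $(\rho,d)$-costs are exactly the costs treated in [1], so taking $r=d$ adds no assumption. Since $\mathrm{cost}(P,x)\ge W$ for sum costs,
$$S\text{ is }(\rho\,\mathrm{err}_r(S),\rho,r)\text{-robust},\qquad \mathrm{err}_r(S):=\sup_{f\in\mathcal F_r}|P(f)-S(f)|.\tag{2}$$

## III. Robust Coreset Construction

### A. Motivating Example

Take the unit-weight points $1/M,2/M,\dots,1$ on a line, with $z=2$ and $2k$ dividing $M$. The left side of (1) equals $M/(16k^2)$, so (1) asks for $k\ge\rho\sqrt M/(4\epsilon)$. Yet the average distance to the nearest center is $1/(4k)$, so $k\ge\rho/(4\epsilon)$ is enough. Our condition will give exactly the second threshold.

### B. The $k$-clustering Problem

For $z>0$, let
$$\mathrm{opt}(P,k)=\min_{|Q|\le k}\sum_{p\in P}w_p\,\mathrm{dist}(p,Q)^z,\qquad \Delta_k=\mathrm{opt}(P,k)-\mathrm{opt}(P,2k).$$
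The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An optimal clustering has clusters $P_i$ with weights $W_i$ and centers $\mu_i$. Its *center coreset* gives weight $W_i$ to $\mu_i$. Let $G_i=\mathrm{opt}(P_i,1)-\mathrm{opt}(P_i,2)$. We write $\sigma_0^2$ for the weighted average squared distance of $P$ from its mean.

For $u$ uniform on the unit sphere of $\mathbb R^r$, define
$$\kappa_r=\mathbb E|u_1|=\frac{\Gamma(r/2)}{\sqrt\pi\,\Gamma((r+1)/2)}\ge\sqrt{\frac2{\pi r}}.$$
The inequality holds because a standard Gaussian vector $\gamma$ has $\mathbb E|\gamma_1|=\kappa_r\mathbb E|\gamma|\le\kappa_r\sqrt r$. Note that $\kappa_1=1$.

For a weighted set $P'$ with mean $\mu'$, let $\Lambda(P')=\max_{|u|=1}\mathbb E|\langle u,p-\mu'\rangle|$, where $p$ is drawn from $P'$ in proportion to weight.

### C. Coreset by Optimal $k$-clustering

*Sketch of analysis:* The proof in [1] tests a cluster by placing a second center on one data point, and counts only the saving at that point. This is the source of $w_{\min}$. We use tests that save on many points at once.

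1. The gains from splitting the clusters add up to at most $\Delta_k$ (Lemma III.1, which is contained in [1]).
2. For $k$-means, a cut through the mean gains at least the squared average deviation normal to the cut (Lemma III.2).
3. For any $z\ge1$, a second center in a random direction helps every distant point in expectation (Lemma III.3).

*Complete analysis:* The lemmas are proved in Appendix A.

**Lemma III.1.** $\sum_iG_i\le\Delta_k$.

**Lemma III.2.** Let $z=2$, and let $P'$ have weight $W'$ and mean $\mu'$. Every orthogonal projection $\Pi$ of rank $r$ satisfies
$$\kappa_r\,\mathbb E|\Pi(p-\mu')|\le\Lambda(P')\le\sqrt{\frac{\mathrm{opt}(P',1)-\mathrm{opt}(P',2)}{W'}}.$$

**Lemma III.3.** Let $z\ge1$ and $s>0$. The points of $P_i$ at distance at least $s$ from $\mu_i$ have total weight at most $2\pi d\,G_i/s^z$.

These give our first main result.

**Theorem III.1.** The center coreset of an optimal $k$-clustering has the following properties.

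(a) For $z=2$, it is $(\epsilon,\rho,r)$-robust if
$$\Delta_k\le\kappa_r^2\,W\,(\epsilon/\rho)^2 .$$

(b) For $z=1$, it is $(\epsilon,\rho,d)$-robust if
$$\Delta_k\le\frac{W}{2\pi d\,(1+\ln(W/w_{\min}))}\cdot\frac\epsilon\rho .$$

(c) For $z>1$, it is $(\epsilon,\rho,d)$-robust if $\Delta_k\le\frac{(1-1/z)^z}{2\pi d}\,W(\epsilon/\rho)^z$.

(d) For $z>0$, suppose that $\mathrm{opt}(P,k)-\mathrm{opt}(P,k+1)\le w_{\min}(\epsilon/\rho)^z$. Then every point is within $\epsilon/\rho$ of its center, and the centers are an $\epsilon$-coreset for both the sum and the maximum of every $(\rho,d)$-cost.

*Proof.* (a) Let $f=g(A\,\cdot)\in\mathcal F_r$, and let $\Pi$ project onto an $r$-dimensional subspace containing the rows of $A$. Then $|f(p)-f(\mu_i)|\le|\Pi(p-\mu_i)|$. Lemma III.2, the Cauchy–Schwarz inequality and Lemma III.1 give
$$\mathrm{err}_r(S)\le\frac1{\kappa_r}\sum_i\frac{W_i}W\Lambda(P_i)\le\frac1{\kappa_r}\Big(\sum_i\frac{W_i}{W}\Lambda(P_i)^2\Big)^{1/2}\le\frac1{\kappa_r}\sqrt{\frac{\Delta_k}W}.\tag{3}$$
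Now apply (2).

(b), (c) Let $T(s)$ be the fraction of the weight lying at distance at least $s$ from its center, and put $a=2\pi d\Delta_k/W$. Then $\mathrm{err}_d(S)\le\int_0^\infty T(s)\,ds$. Lemmas III.1 and III.3 give $T(s)\le\min(1,a/s^z)$. For $z>1$, the integral is at most $a^{1/z}z/(z-1)$. For $z=1$, a nonzero value of $T$ is at least $w_{\min}/W$, so $T$ vanishes beyond $aW/w_{\min}$. The integral is then at most $a(1+\ln(W/w_{\min}))$. Again apply (2).

(d) Adding $p\in P_i$ as one more center saves at least $w_p|p-\mu_i|^z$. Hence $|p-\mu_i|\le\epsilon/\rho$, and $\mathrm{cost}(\mu_i,x)$ lies within a factor $1\pm\epsilon$ of $\mathrm{cost}(p,x)$. Weighted sums and maxima preserve this relation. ∎

**Corollary III.1.1.** For some $k\le2^{(\pi/2)r(\rho\sigma_0/\epsilon)^2}$, the optimal $k$-means centers are $(\epsilon,\rho,r)$-robust.

*Proof.* Assume $\sigma_0>0$, and let $t=\lceil(\pi/2)r(\rho\sigma_0/\epsilon)^2\rceil$. The gaps $\Delta_1,\Delta_2,\Delta_4,\dots,\Delta_{2^{t-1}}$ sum to at most $W\sigma_0^2$. One of them is at most $W\sigma_0^2/t$, and so satisfies (a). ∎

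*Remark:* The corollary is an energy-increment argument of the kind used in [17].

Since $\mathrm{opt}(P,2k)\le\mathrm{opt}(P,k+1)$, part (d) alone contains the main theorem of [1]. For the maximum cost, $w_{\min}$ has to stay. To see this, take two points at distance one, with weights $1$ and $M\to\infty$. Then $\Delta_1\le1$, and the center tends to the heavy point $p_0$. For the maximum of $1+\rho|p-p_0|$, the relative error tends to $\rho/(1+\rho)$.

### D. Coreset by Suboptimal $k$-clustering

Let $z=2$. Consider an algorithm with cost $\mathrm{approx}(P,k)$ and clusters $\widetilde P_i$. We keep the first two assumptions of [1] and change the third.

**Assumption 1:** Each center is the mean of its cluster.

**Assumption 2:** $\mathrm{approx}(P,2k)\le\sum_i\mathrm{approx}(\widetilde P_i,2)$.

**Assumption 3 ($\alpha$-bisection):** Each cluster $\widetilde P_i$, of weight $\widetilde W_i$, satisfies $\mathrm{approx}(\widetilde P_i,1)-\mathrm{approx}(\widetilde P_i,2)\ge\alpha\widetilde W_i\Lambda(\widetilde P_i)^2$.

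**Theorem III.2.** Under Assumptions 1–3, the computed centers are $(\epsilon,\rho,r)$-robust whenever
$$\mathrm{approx}(P,k)-\mathrm{approx}(P,2k)\le\alpha\kappa_r^2W(\epsilon/\rho)^2.$$

*Proof.* The assumptions bound the left side from below by $\alpha\sum_i\widetilde W_i\Lambda(\widetilde P_i)^2$. The first two inequalities of (3) hold for the means of any partition. ∎

The assumptions can be met with $\alpha=0.6$, with high probability and in polynomial time. Indeed, $\Lambda(P')^2$ is the maximum of $|\mathbb E\,s_p(p-\mu')|^2$ over signs $s_p=\pm1$. This is a positive semidefinite quadratic form, so Nesterov's rounding [18] achieves a $2/\pi$ fraction of its maximum in expectation, and it can be repeated. By (4) in Appendix A, splitting a cluster by the best signs found gives Assumption 3. Starting the $2k$-clustering from these splits gives Assumption 2.

### E. Coreset Construction Algorithm

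The size in Corollary III.1.1 does not depend on $d$ or $|P|$, but it is exponential in $1/\epsilon^2$. Averaging a cluster erases its spread. Algorithm 1 restores the spread by sampling from rings, as in [7].

> **Algorithm 1: Ring Coreset Construction**
>
> **Input:** a partition of $P$ into nonempty sets $P_1,\dots,P_k$ of weights $W_i$; arbitrary centers $q_1,\dots,q_k$; a budget $m=2^L$ with integer $L\ge0$.
>
> For each $i$:
> 1. Compute $\sigma_i^2=W_i^{-1}\sum_{p\in P_i}w_p|p-q_i|^2$.
> 2. Put $p\in P_i$ in ring $0$ if $|p-q_i|\le\sigma_i$. Put it in ring $\ell\in\{1,\dots,L\}$ if $2^{\ell-1}\sigma_i<|p-q_i|\le2^\ell\sigma_i$.
> 3. From each nonempty ring $\ell$, draw $m2^{-\ell}$ points independently in proportion to weight. Divide the weight of the ring equally among them.
> 4. Add $q_i$, with the total weight (possibly zero) of the points of $P_i$ in no ring.
>
> **Output:** the set $S$ of all samples and centers.

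Define
$$\varphi_1(m)=\frac1{\sqrt m},\qquad\varphi_2(m)=\sqrt{\frac{\ln(2m)}m},\qquad\varphi_r(m)=m^{-1/r}\quad(r\ge3).$$

**Lemma III.4.** Let $p_1,\dots,p_m$ be independent copies of a random point $p$ in the unit ball of $\mathbb R^d$. For every $r$,
$$\mathbb E\sup_{f\in\mathcal F_r}\Big|\frac1m\sum_{i=1}^mf(p_i)-\mathbb Ef(p)\Big|\le C\varphi_r(m).$$

This leads to our second main result.

**Theorem III.3.** Let $\sigma^2=\sum_iW_i\sigma_i^2/W$ and $R=\max_i\max_{p\in P_i}|p-q_i|$. Algorithm 1 returns at most $2km$ points, with the following guarantees.

(a) For every $(\rho,d)$-cost, $S$ is a $\rho R$-coreset for the maximum and a $2\rho R$-coreset for the sum.

(b) With probability at least $1-\delta$, simultaneously for all $r$ and $\rho$, the set $S$ is $(\epsilon_r,\rho,r)$-robust with
$$\epsilon_r=C\rho\sigma\Big(\varphi_r(m)+\sqrt{\ln(1/\delta)/m}\Big).$$

*Proof.* Each cluster contributes at most $2m-1$ samples and one center.

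(a) Every point of $P$ is within $R$ of a point of $S$, and conversely. This gives the bound for the maximum. The weight of $P_i$ is redistributed inside the ball of radius $R$ around $q_i$, so $\mathrm{err}_d(S)\le2R$.

(b) By Markov's inequality, ring $\ell$ of $P_i$ has weight at most $4^{1-\ell}W_i$. The points in no ring are farther than $m\sigma_i$ from $q_i$, so their weighted distances to $q_i$ sum to at most $W_i\sigma_i/m$. Apply Lemma III.4 to each ring after translation and scaling. Since $\varphi_r(m2^{-\ell})\le2^{\ell/2}\varphi_r(m)$ and $\sum_iW_i\sigma_i\le W\sigma$,
$$\mathbb E\,\mathrm{err}_r(S)\le\sum_i\frac{W_i\sigma_i}W\Big(\frac1m+C\varphi_r(m)\sum_{\ell\ge0}4^{1-\ell}2^{3\ell/2}\Big)\le C\sigma\varphi_r(m).$$

A sample from ring $\ell$ has weight at most $4\cdot2^{-\ell}W_i/m$, and the ring has diameter at most $2^{\ell+1}\sigma_i$. Changing one sample therefore changes $\mathrm{err}_r(S)$ by at most $8W_i\sigma_i/(mW)$. The squares of these numbers sum to at most $128\sigma^2/m$. By McDiarmid's inequality [19], with probability at least $1-2^{-r}\delta$,
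$$\mathrm{err}_r(S)\le C\sigma\varphi_r(m)+8\sigma\sqrt{(r+\ln(1/\delta))/m}.$$

Take a union bound over $r\le\max(2,\log_2m)$. In this range $\sqrt{r/m}\le C\varphi_r(m)$. For larger $r$ we have $\varphi_r(m)\ge1/2$, while the weight and diameter bounds above always give $\mathrm{err}_r(S)\le16\sigma$. Conclude by (2). ∎

*Remark:* No optimal clustering is needed, and a single center at the mean already gives $\sigma=\sigma_0$. Better centers reduce $\sigma$. If the centers are optimal and (1) holds, then $\rho R\le\epsilon$, so part (a) retains the guarantees of [1], with a factor of two for the sum.

## IV. Distributed Coreset Construction

Suppose now that $P$ is split among $n$ nodes that communicate with a server. The distributed guarantee of [1] depends on the function-space dimension of a given learning problem. Theorem III.3 carries over without any such parameter.

**Theorem IV.1.** (a) If each node runs Algorithm 1 on its own data with budget $m$, then the union of the outputs satisfies Theorem III.3, with $k$ the total number of local centers.

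(b) The server can obtain at most $2m$ points satisfying Theorem III.3 with $\sigma=\sigma_0$. Besides these points, only $O(n(d+\log m))$ scalars are communicated.

*Proof.* (a) The union is one run of Algorithm 1 on the partition formed by all local clusters.

(b) Each node reports its sums of $w_p$, $w_pp$ and $w_p|p|^2$. The server returns the global mean and $\sigma_0$. Each node then reports its weight in each ring and outside the rings. Following [8], the server assigns each draw from a ring to a random node, in proportion to that node's weight in the ring. It sends each node its $L+1$ counts, and the nodes make the draws. The result has the distribution of Algorithm 1 with $k=1$. ∎

## V. Performance Limits

We assess the guarantees by comparing them with lower bounds, all proved in Appendix A.

**The gap condition.** Parts (a) and (b) of Theorem III.1 are tight already for $k=1$.

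**Theorem V.1.** (a) For every $r$ and $\epsilon$, Theorem III.1(a) becomes false if $\kappa_r$ is replaced by a larger number, even when $d=r$.

(b) For $z=1$ and every $d$, there are datasets with $W/w_{\min}$ arbitrarily large, and $(\rho,d)$-costs, on which an optimal center has relative error at least $c\rho d\,(1+\ln(W/w_{\min}))\Delta_1/W$.

**Cluster means.** No other way of forming the clusters improves the order of the exponent in Corollary III.1.1.

**Theorem V.2.** Let $\rho\le1$, $N\ge1$ and $D=\max(r,\lceil8\ln N\rceil)$. Let $P=\{\pm D^{-1/2}\}^D$, with unit weights. If the means of an $N$-part partition of $P$, weighted by the sizes of the parts, are $(\epsilon,\rho,r)$-robust, then $\epsilon\ge(\rho/10)\sqrt{r/D}$.

**Arbitrary coresets.** The next bound allows any locations and any nonnegative weights.

**Theorem V.3.** Let $\rho\le1$, and let $k,m,r$ be positive integers, with $k=1$ if $r=1$. There is a dataset, covered by $k$ balls of radius $2$, for which every $(\epsilon,\rho,r)$-robust set of at most $km$ points has $\epsilon\ge c\rho\,\varphi_r(m)$.

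For $r=2$, the idea is to force the coreset close to the data. We then choose a projection under which the omitted data points look like an independent random sample.

**Corollary V.3.1.** Let $0<\beta\le1$ and $\lambda=\beta/\epsilon\ge20$. Over all datasets of any dimension with $\rho\sigma_0\le\beta$, the worst-case size of the smallest $(\epsilon,\rho,r)$-robust set is as follows. All implied constants are absolute.

| Rank | Cluster means | Arbitrary coresets (attained by Algorithm 1) |
|---|---|---|
| $r=1$ | $\exp(\Theta(\lambda^2))$ | $\Theta(\lambda^2)$ |
| $r=2$ | $\exp(\Theta(\lambda^2))$ | $\Theta(\lambda^2\log\lambda)$ |
| $r\ge3$ | $\exp(\Theta(r\lambda^2))$ | $(\Theta(\lambda))^r$ |

*Proof.* The upper bounds are Corollary III.1.1 and Theorem III.3 with $k=1$ and $\delta=1/2$. They hold for every $\beta>0$. Scaling the data by a factor and $\rho$ by its inverse does not change the problem. The lower bounds thus follow from Theorem V.2 with $\rho=\beta$, and from Theorem V.3 with $\rho=\beta/2$ and $k=1$. ∎

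## VI. Conclusion

For sum costs, the gain from doubling the number of centers should be compared with the total weight of the data. We found the exact constant in this comparison for $k$-means and its order for $k$-median. Adding ring samples to the centers reduces the size from exponential to polynomial in $1/\epsilon$ for each fixed rank, and the resulting sizes are optimal. This optimality is in the worst case over datasets and for the whole class of $(\rho,r)$-costs. A coreset designed for a single problem can be smaller.

## Appendix A: Proofs

### A.1. Proof of Lemma III.1

We have $\mathrm{opt}(P,k)=\sum_i\mathrm{opt}(P_i,1)$. Using the two best centers of every cluster shows that $\mathrm{opt}(P,2k)\le\sum_i\mathrm{opt}(P_i,2)$. Subtract. ∎

### A.2. Proof of Lemma III.2

Translate so that $\mu'=0$. For $u$ uniform on the unit sphere of the range of $\Pi$, we have $\mathbb E_u|\langle u,p\rangle|=\kappa_r|\Pi p|$. Averaging over $p$ gives the first inequality.

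Split $P'$ by signs $s_p$. Let $\theta$ be the fraction of the weight with $s_p=1$, and let $v=\mathbb E[p\,\mathbf 1_{s_p=1}]=\frac12\mathbb E[s_pp]$. The two parts have means $v/\theta$ and $-v/(1-\theta)$. Using these as centers lowers the cost by at least
$$\frac{W'|v|^2}{\theta(1-\theta)}\ge W'\,|\mathbb E[s_pp]|^2.\tag{4}$$
If one part is empty, the right side is zero and is still a lower bound on the gain. Choose $s_p$ to be the sign of $\langle u,p\rangle$, where $u$ attains $\Lambda(P')$. Then $|\mathbb E[s_pp]|\ge\Lambda(P')$. ∎

### A.3. Proof of Lemma III.3

Translate so that $\mu_i=0$. Use the centers $0$ and $tu$, where $t=\kappa_ds$ and $u$ is a uniform unit vector. No point's cost increases. A point with $|p|\ge s$ saves, per unit weight, at least
$$|p|^{z-1}(|p|-|p-tu|)_+\ge s^{z-1}\frac{(2t\langle u,p\rangle-t^2)_+}{2|p|}\ge s^{z-1}t\Big(U-\frac{\kappa_d}2\Big)_+,$$
where $U=\langle u,p/|p|\rangle$. Moreover,
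$$\mathbb E(U-\kappa_d/2)_+\ge\mathbb E[(U-\kappa_d/2)\mathbf 1_{U>0}]=\kappa_d/4.$$
The expected saving per unit weight is thus at least $\kappa_d^2s^z/4\ge s^z/(2\pi d)$. The total saving never exceeds $G_i$. ∎

### A.4. Proof of Lemma III.4

The left side is at most $2$, so we may assume $m\ge2$ and $r\le\max(2,\log_2m)$. We may also normalize $g(0)=0$. By Gaussian symmetrization, it suffices to show for fixed $p_1,\dots,p_m$ in the unit ball that
$$\mathcal E:=\mathbb E\sup_{g,A}\sum_i\gamma_i\,g(Ap_i)\le Cm\,\varphi_r(m),$$
where $\gamma$ is a standard Gaussian vector in $\mathbb R^m$.

**Tools.** If $Z_1,\dots,Z_M$ are $K$-Lipschitz functions of $\gamma$, Gaussian concentration [19] gives $\mathrm{Var}\,Z_a\le K^2$ and
$$\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+K\sqrt{2\ln M}.\tag{5}$$
For 1-Lipschitz $Z_j$ and positive numbers $b_j$, the variance bound implies
$$\mathbb E\max_j\frac{Z_j}{b_j}\le\max_j\frac{\mathbb EZ_j}{b_j}+\sum_j\frac1{b_j}.\tag{6}$$

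We also use the majorizing measure theorem [20]. Let $(X_t)_{t\in T}$ be a centered Gaussian process, and let $\mathsf d(s,t)^2=\mathbb E(X_s-X_t)^2$. The theorem provides sets $T_n\subset T$ with $|T_0|=1$, $|T_n|\le2^{2^n}$ and
$$\sup_t\sum_{n\ge0}2^{n/2}\mathsf d(t,T_n)\le C\,\mathbb E\sup_tX_t.$$

Apply it to $X_A=\sum_i\langle\zeta_i,Ap_i\rangle$ for $\|A\|\le1$, with independent standard Gaussian vectors $\zeta_i\in\mathbb R^r$. Here $\mathsf d(A,B)^2=\sum_i|(A-B)p_i|^2$. Each $A$ has Frobenius norm at most $\sqrt r$, so $\mathbb E\sup_AX_A\le\sqrt r\,\mathbb E\|\sum_i\zeta_ip_i^T\|_F\le r\sqrt m$. Hence, for every $A$,
$$\sum_{n\ge0}2^{n/2}\mathsf d(A,T_n)\le Cr\sqrt m.\tag{7}$$

**The case $r\ne2$.** We follow the product chaining of [11], keeping the constants independent of $r$.

We first construct sets $\mathcal G_n$ of at most $2^{2^n}$ admissible functions that approximate every $g$ within $27\cdot2^{-n/r}$ on the unit ball. This is the argument of [21]. Put $t=9\cdot2^{-n/r}$. If $t\ge1$, take $\mathcal G_n=\{0\}$. Otherwise take a maximal $t$-separated subset of the ball containing $0$. It has at most $(3/t)^r\le2^n/3$ points, and joining points within distance $2t$ makes it a connected graph. Along each edge of a spanning tree, $\lfloor g/t\rfloor$ changes by at most $2$. There are therefore at most $5^{2^n/3}\le2^{2^n}$ patterns of these integers. Two functions with the same pattern differ by at most $3t$ on the ball, so one function per pattern suffices.

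Let $v=(g(Ap_i))_{i\le m}$. Define $v_n$ by replacing $g$ and $A$ with their nearest elements of $\mathcal G_n$ and $T_n$. Then $v_0=0$ and
$$|v-v_n|\le27\sqrt m\,2^{-n/r}+\mathsf d(A,T_n).$$
The increment $v_n-v_{n-1}$ takes at most $2^{3\cdot2^n}$ values. By (5), the maximum of $|\langle\gamma,y\rangle|/|y|$ over its nonzero values $y$ has expectation at most $C2^{n/2}$.

Telescope up to $n_*=\lfloor\log_2m\rfloor$, apply (6) with $b_n=2^{n/2}$, and bound the remainder by $|\gamma|\,|v-v_{n_*}|$. This yields
$$\mathcal E\le C\sup_{g,A}\sum_{n\le n_*}2^{n/2}|v-v_n|\le Cr\sqrt m+C\sqrt m\sum_{n\le n_*}2^{n(1/2-1/r)}.$$
For $r=1$, this is at most $C\sqrt m$. For $3\le r\le\log_2m$, the geometric sum has ratio at least $2^{1/6}$, and $r\sqrt m\le Cm^{2/3}$. Thus $\mathcal E\le Cm^{1-1/r}$.

**The case $r=2$.** The preceding sum would now lose a factor $\log m$. To do better, we smooth $g$ by the heat kernel as in [13], and use the near-orthogonality of its scales. We also approximate $A$ more coarsely than $g$. Changes of $A$ are handled in the manner of Maurer's chain rule [22].

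*Step 1: nets for $A$.* Let $J=\lceil\log_4m\rceil$, $j_0=\lceil\log_4J\rceil$ and $\mathcal A_j=T_{2\max(j-j_0,0)}$. Let $A_j$ be an element of $\mathcal A_j$ nearest to $A$. Since $\sqrt J\le2^{j_0}\le2\sqrt J$, (7) gives
$$\ln|\mathcal A_j|\le4^j/J,\qquad\sum_{j\ge0}2^j\,\mathsf d(A,A_j)\le C\sqrt{mJ}.\tag{8}$$

*Step 2: smoothing $g$.* Clip $g(y)$ to the interval with endpoints $\pm(2-|y|)_+$. This leaves $g$ unchanged on the unit disk. We may therefore let $g$ range over the 1-Lipschitz functions that vanish outside the disk of radius $2$. In $L^2(\mathbb R^2)$, these satisfy $\|g\|_2\le C$ and $\|\nabla g\|_2\le C$.

Let $\psi_j$ be the density of $N(0,4^{-j}I_2)$, so that $\|\psi_j\|_2\le2^j$. The function $g_j=g*\psi_j$ is 1-Lipschitz, and $\|g-g_j\|_\infty\le2^{1-j}$. For $j\ge1$ we have $g_j-g_{j-1}=h_j*\psi_j$, where
$$\widehat h_j(\xi)=\widehat g(\xi)\big(1-e^{-\frac32 4^{-j}|\xi|^2}\big).$$
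Splitting the sum at $4^j=|\xi|^2$ shows that $\sum_j4^j(1-e^{-\frac324^{-j}|\xi|^2})^2\le5|\xi|^2$. By Plancherel's identity,
$$\sum_{j\ge1}4^j\|h_j\|_2^2\le5\|\nabla g\|_2^2\le C.\tag{9}$$

We bound separately the four terms of
$$\begin{aligned}g(Ap)={}&g_0(A_0p)+\sum_{j=1}^J(g_j-g_{j-1})(A_{j-1}p)\\&+\sum_{j=1}^J\big[g_j(A_jp)-g_j(A_{j-1}p)\big]+\big[g(Ap)-g_J(A_Jp)\big].\end{aligned}$$

*Step 3: the first and last terms.* For a matrix $B$, put $H_{j,B}=\sum_i\gamma_i\psi_j(Bp_i-\cdot)$. Then $\mathbb E\|H_{j,B}\|_2^2\le m4^j$. The set $\mathcal A_0$ has one element, so the first term contributes $\mathbb E\sup_g\langle g,H_{0,A_0}\rangle\le C\sqrt m$.

Evaluated at $p_1,\dots,p_m$, the last term is a vector of norm at most $\mathsf d(A,A_J)+2^{1-J}\sqrt m$. By (8) and $2^J\ge\sqrt m$, this is at most $C\sqrt J$. The last term therefore contributes at most $C\sqrt{mJ}$.

*Step 4: changes of $g$.* For $B\in\mathcal A_{j-1}$, define the penalized supremum
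$$Y_{j,B}=\sup_g\Big\{\sum_i\gamma_i(g_j-g_{j-1})(Bp_i)-\sqrt{mJ}\,4^j\|h_j\|_2^2\Big\}.$$
The sum over $i$ equals $\langle h_j,H_{j,B}\rangle$. Completing the square gives
$$\mathbb EY_{j,B}\le\frac{\mathbb E\|H_{j,B}\|_2^2}{4\sqrt{mJ}\,4^j}\le\frac14\sqrt{m/J}.$$
Since $\|g_j-g_{j-1}\|_\infty\le6\cdot2^{-j}$, the variable $Y_{j,B}$ is $6\sqrt m\,2^{-j}$-Lipschitz in $\gamma$. By (5) and (8), $\mathbb E\max_BY_{j,B}\le9\sqrt{m/J}$. Sum over $j\le J$ and add back the penalties using (9). The second term contributes at most $C\sqrt{mJ}$.

*Step 5: changes of $A$.* For $y,y'\in\mathbb R^2$, we can write $g_j(y)-g_j(y')=\langle\nabla g,K_{y,y'}\rangle$, where
$$K_{y,y'}=(y-y')\int_0^1\psi_j(y'+t(y-y')-\cdot)\,dt,\qquad\|K_{y,y'}\|_2\le2^j|y-y'|.$$
For $B\in\mathcal A_j$ and $B'\in\mathcal A_{j-1}$ with $\mathsf d(B,B')>0$, consider
$$\frac1{\mathsf d(B,B')}\sup_g\sum_i\gamma_i\big[g_j(Bp_i)-g_j(B'p_i)\big].$$
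This variable is nonnegative. It is 1-Lipschitz in $\gamma$ because $g_j$ is 1-Lipschitz. Its expectation is at most $C2^j$, by Cauchy–Schwarz and the bound $\mathbb E\|\sum_i\gamma_iK_{Bp_i,B'p_i}\|_2^2\le4^j\mathsf d(B,B')^2$.

Let $Z_j$ be its maximum over all such pairs, or zero if there are none. Then $\mathbb EZ_j\le C2^j$ by (5) and (8), and so $\mathbb E\max_j2^{-j}Z_j\le C$ by (6). Pairs at distance zero contribute nothing. By (8) and the triangle inequality, the third term contributes at most
$$\mathbb E\big[\max_j2^{-j}Z_j\big]\cdot\sup_A\sum_{j=1}^J2^j\,\mathsf d(A_j,A_{j-1})\le C\sqrt{mJ}.$$

Altogether, $\mathcal E\le C\sqrt{mJ}\le Cm\varphi_2(m)$. ∎

### A.5. Proof of Theorem V.1

(a) We first show that the uniform probability measure on the unit sphere of $\mathbb R^r$ has $\Delta_1=\kappa_r^2$. This is clear for $r=1$. For $r\ge2$, an optimal 2-means partition is a cut by a hyperplane, which we may take to be $\{u_1=t\}$ with $0\le t<1$. Put $F(t)=\Pr(|u_1|\le t)$ and $b(t)=(1-t^2)^{(r-1)/2}$. Then
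$$F'(t)=(r-1)\kappa_r(1-t^2)^{(r-3)/2},\qquad\mathbb E[u_1\mathbf 1_{u_1>t}]=\kappa_rb(t)/2.$$
The gain of this partition is the left side of (4), namely $\kappa_r^2b^2/(1-F^2)$. It equals $\kappa_r^2$ at $t=0$, so it remains to prove $F^2+b^2\le1$.

We have $(F^2+b^2)'=2F'\chi$, where $\chi=F-tb/\kappa_r$. Also $\chi(0)=0$ and
$$\chi'=(1-t^2)^{(r-3)/2}\big[(r-1)\kappa_r-(1-rt^2)/\kappa_r\big].$$
The bracket increases with $t$. Hence $\chi$ changes sign at most once, from negative to positive. It follows that $F^2+b^2$ is largest at an endpoint of $[0,1]$, and it equals $1$ at both.

Now let $\kappa>\kappa'>\kappa_r$. The quantity $\sqrt{\mathrm{opt}(P,k)/W}$ changes by at most $\tau$ when all mass is moved by at most $\tau$. A sufficiently fine, centrally symmetric discretization $P$ of the sphere therefore has $\Delta_1\le\kappa'^2W$. With $\rho=\epsilon\kappa/\kappa'$, this reads $\Delta_1\le\kappa^2W(\epsilon/\rho)^2$. But on the cost $1+\rho(1-|p|)_+$, the center $0$ has relative error $\rho>\epsilon$.

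(b) Fix $J\ge d$. For $j=1,\dots,J$, include the shell $2^j\{\pm d^{-1/2}\}^d$, with weight $2^{-j-d}$ on each point. By symmetry and convexity, the origin is a 1-median. Its cost is $J$, and $1+\ln(W/w_{\min})\le3J$.

Let $q$ have norm $t>0$, and put $a=\langle p,q\rangle$. Then
$$(|p|-|p-q|)_+\le\frac{(2a-t^2)_+}{|p|}\le\frac{\min(2|a|,\,16a^4/t^6)}{|p|}.$$
The shell of radius $s$ has weight $1/s$. On it, $\mathbb Ea^2=s^2t^2/d$ and $\mathbb Ea^4\le3s^4t^4/d^2$. With $y=s/(t\sqrt d)$, the saving that $q$ provides on this shell is at most $\min(2/y,48y^2)/d$.

Summing over the dyadic radii gives at most $68/d$. Any two centers save at most twice this amount over the origin, so $\Delta_1\le136/d$. For $\rho\le W/J$, the relative error of the origin on the cost $1+\rho|p|$ is $\rho J/(W+\rho J)\ge\rho J/(2W)$. The claim follows. ∎

### A.6. Test Functions for the Lower Bounds

**Lemma A.1.** Let $S$ be $(\epsilon,\rho,r)$-robust with $\rho\le1$. Put $\eta=\epsilon/\rho$, and let $h\in\mathcal F_r$.

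(i) If $|h|\le1$, then $|P(h)-S(h)|\le5\eta$.

(ii) If $h\ge0$ and $h$ vanishes on $P$, then $S(h)\le2\eta$.

*Proof.* The constant cost gives $|S(1)-1|\le\epsilon$. For (i), the cost $2+\rho h$ takes values in $[1,3]$, so $\rho|P(h)-S(h)|\le3\epsilon+2\epsilon$. For (ii), the cost $1+\rho h$ gives $S(1)+\rho S(h)\le1+\epsilon$. ∎

### A.7. Proof of Theorem V.2

Let $\xi$ be uniform in $\{\pm1\}^D$. Let $V$ be the part containing $\xi/\sqrt D$, and put $b_t=\mathbb E[\xi_t\mid V]$. Pinsker's inequality and the independence of the coordinates give
$$\tfrac12\sum_t\mathbb Eb_t^2\le\sum_tI(\xi_t;V)\le I(\xi;V)\le\ln N\le D/8,$$
where $I$ denotes mutual information. Hence some $r$ coordinates have $\sum\mathbb Eb_t^2\le r/4$. Let $\Pi$ project onto them, and take $h(p)=\min(1,|\Pi p|)$. Then $P(h)=\sqrt{r/D}$ and $S(h)\le\frac12\sqrt{r/D}$. Apply Lemma A.1(i). ∎

### A.8. Proof of Theorem V.3

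All data points have unit weight, and $\eta=\epsilon/\rho$. The first two cases are standard packing and orthogonality arguments.

**The case $r\ge3$.** Let $t=(2m)^{-1/r}$. By comparing volumes, a maximal $t$-separated subset of the unit ball of $\mathbb R^r$ has at least $2m$ points. Place $2m$ such points in each of $k$ distant unit balls. Each point of $S$ is closer than $t/2$ to at most one data point. So $h=\min(1,\mathrm{dist}(\cdot,S))$ has $P(h)\ge t/4$ and $S(h)=0$. Apply Lemma A.1(i).

**The case $r=k=1$.** Let $P$ be the standard basis of $\mathbb R^{2m}$. Let $\Pi$ project onto the orthogonal complement of $S$, and put $\tau=\mathrm{tr}\,\Pi\ge m$. For a standard Gaussian vector $\gamma$,
$$\mathbb E\|\Pi\gamma\|_1=\sqrt{2/\pi}\sum_t\sqrt{\Pi_{tt}}\ge\sqrt{2/\pi}\,\tau,\qquad\mathbb E|\Pi\gamma|\le\sqrt\tau.$$
So some unit vector $u$ orthogonal to $S$ has $\|u\|_1\ge\sqrt{2m/\pi}$. The function $h=\min(1,|\langle u,\cdot\rangle|)$ has $P(h)\ge(2\pi m)^{-1/2}$ and $S(h)=0$. Apply Lemma A.1(i).

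**The case $r=2$.** We use the lower bound of Ajtai, Komlós and Tusnády [12] in its dual, one-sample form. If $\theta_1,\dots,\theta_M$ are independent and uniform in a square of side $s$, then
$$\mathbb E\sup_h\sum_{t=1}^Mh(\theta_t)\ge cs\sqrt{M\ln(2M)},\tag{10}$$
where $h$ ranges over the 1-Lipschitz functions with mean zero on the square.

Let $D$ be the least even integer with $D^3\ge4m$. Then $D^3\le32m$. Define
$$Y=(D^{-1}\mathbb Z^2)\cap\big([0,k)\times[0,1)\big),\qquad P=Y\times\{e_1,\dots,e_D\}\subset\mathbb R^2\times\mathbb R^D.$$
This set has $kD^3$ points and is covered by $k$ balls of radius $2$. Let $S$ be $(\epsilon,\rho,2)$-robust, with $|S|\le km\le kD^3/4$.

*Step 1: rounding $S$ to the data.* For $q=(q',q'')$, define $\tilde q=(y,e_t)\in P$ by taking $y$ nearest to $q'$ and $e_t$ nearest to $q''$ in $\ell_1$. Let $b$ be the coordinatewise rounding of $q''$ to $\{0,1\}^D$. Its $\ell_1$ distance to the nearest basis vector is $|\sum_ab_a-1|$. Therefore
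$$\|q''-e_t\|_1\le2\sum_{a=1}^D\mathrm{dist}(q''_a,\{0,1\})+\Big|\sum_{a=1}^Dq''_a-1\Big|.$$
The functions $\mathrm{dist}(q',Y)$, $\mathrm{dist}(q_a'',\{0,1\})$ and $D^{-1/2}|\sum_aq''_a-1|$ belong to $\mathcal F_2$ and vanish on $P$. By Lemma A.1(ii),
$$S(|q'-y|)\le2\eta,\qquad S(\|q''-e_t\|_1)\le6D\eta.\tag{11}$$

Let $\widetilde S$ be the rounded set, with the same weights. Call $y\in Y$ *sparse* if $\widetilde S$ omits at least $D/2$ of the points $(y,e_t)$. Since $|\widetilde S|\le kD^3/4$, at least $kD^2/2$ elements of $Y$ are sparse.

*Step 2: a family of projections.* Let $\Omega=[0,1/(2D)]^2$. For $\theta_1,\dots,\theta_D\in\Omega$, define
$$A(q',q'')=q'+\sum_tq''_t\theta_t.$$
Since $|\theta_t|\le1/D$, we have $\|A\|\le2$, and (11) gives $S(|A(q-\tilde q)|)\le8\eta$.

For each $y\in Y$, choose any 1-Lipschitz function $h_y$ with mean zero on $\Omega$. Set $g(y+\theta)=h_y(\theta)$ for $\theta\in\Omega$. The squares $y+\Omega$ are at least $1/(2D)$ apart, and $|h_y|\le1/D$. Hence $g$ is 4-Lipschitz, and it extends to a 4-Lipschitz function on $\mathbb R^2$ with $|g|\le1$.

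Lemma A.1(i), applied to $(g\circ A)/8$, gives $|P(g\circ A)-S(g\circ A)|\le40\eta$. Rounding changes $S(g\circ A)$ by at most $32\eta$. Let $a_{y,t}$ be the weight of $(y,e_t)$ in $P$ minus its weight in $\widetilde S$, divided by $W=kD^3$. The functions $h_y$ can be chosen separately. Thus, for every choice of the $\theta_t$,
$$\sum_{y\in Y}\sup_h\sum_{t=1}^Da_{y,t}\,h(\theta_t)\le72\eta.\tag{12}$$

*Step 3: a random member of the family.* Choose the $\theta_t$ independently and uniformly in $\Omega$. The coefficients $a_{y,t}$ do not depend on this choice, and each supremum in (12) is nonnegative.

For sparse $y$, fix a set $T$ of $D/2$ omitted indices, so that $a_{y,t}=1/(kD^3)$ for $t\in T$. Every $h$ has mean zero. Jensen's inequality in the variables $\theta_t$ with $t\notin T$, followed by (10), gives
$$\mathbb E\sup_h\sum_ta_{y,t}h(\theta_t)\ge\frac1{kD^3}\,\mathbb E\sup_h\sum_{t\in T}h(\theta_t)\ge\frac c{kD^3}\sqrt{\frac{\ln D}D}.$$
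Take expectations in (12) and sum over the sparse $y$. We obtain $\eta\ge c\sqrt{\ln D/D^3}\ge c\,\varphi_2(m)$. ∎

## Appendix B: Analysis of Rank

- **Linear classifiers.** On the points with a given label, the hinge or logistic loss plus one is a $(\rho,1)$-cost when the coefficient vector has norm at most $\rho$. A union of coresets, one per label, serves all these classifiers.
- **Neural networks.** Suppose that the first layer has width $r$ and operator norm at most $a$. Suppose also that the loss is nonnegative and $b$-Lipschitz in the pre-activations of that layer. On each label class, the loss plus one is an $(ab,r)$-cost, whatever the number and width of the later layers.
- **$k$-means and PCA.** With $l$ centers or $l$ components, the per-point cost is $|p|^2$ plus a function of $l$ linear features. That function is Lipschitz when the data and centers are bounded. The sum of $w_p|p|^2$ does not depend on the model and can be sent as one scalar. The bounds on $\mathrm{err}_l$ control the additive error in the rest.
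- **Other Lipschitz costs.** Costs such as $k$-median are covered with $r=d$. The minimum enclosing ball is covered by Theorems III.1(d) and III.3(a).
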